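# The Sample Size Needed for Efficient Model-Free Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal instrumental variable of Ueno et al. (2008) minimizes the asymptotic variance of least-squares temporal difference (LSTD) learning. It depends on the unknown environment, and its optimality does not tell us how long a trajectory must be before this variance can be reached. We determine that length up to logarithmic factors. Specifically, we 1) show that a known policy lowers the optimal variance below that of every instrumental variable, 2) construct an estimator that attains the lower variance within a factor close to one, for every linear functional, once the trajectory length exceeds an explicit threshold, and 3) prove that the order of this threshold cannot be improved in the worst case.

## 1. Introduction

Policy evaluation is the task of estimating a value function from observed transitions. When the value function is linear in given features, LSTD (Bradtke & Barto, 1996) solves this task as an instrumental variable regression. Ueno et al. (2008, Theorem 1) found the instrument with the smallest asymptotic variance and proposed a plug-in approximation called gLSTD. Ueno et al. (2011) extended the theory to a wider class of estimating functions and to online learning.

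The asymptotic theory is now well developed. Efficiency bounds are known for conditional moment models (Chamberlain, 1987; Wefelmeyer, 1996), for linear Markov decision processes (MDPs) (Xie et al., 2023), and for linear restrictions on the Q-function (van der Laan et al., 2025). Less is known for finite samples. Analyses of TD and LSTD with features keep the ordinary instrument, which is generally inefficient (Mou et al., 2021; Wu et al., 2024; Amortila et al., 2026). Khamaru et al. (2020) treat the tabular case with a simulator. The closest finite-sample result with estimated weights is that of Min et al. (2021). It assumes a linear MDP, truncates the variances from below, loses a constant factor, and needs a sample size quadratic in the number of features.

In this article, we ask when the optimal variance becomes attainable from a single trajectory if only the value function is linear. The answer, up to logarithms, is

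$$N_0=T+\frac{\kappa H\min(m,H)}{d_{\min}}. \tag{1}$$

Here $m$ is the number of features, $H$ the effective horizon, $\kappa$ the ratio of the largest to the smallest noise level, $d_{\min}$ the smallest stationary probability, and $T$ the maximal hitting time.

Our main results are that $N_0$ transitions suffice (Theorem 1) and are necessary (Theorem 2). The variance attained is that of Proposition 1, which is never larger than that of Ueno et al. and can be arbitrarily smaller. The threshold does not involve the conditioning of the features, and it stops growing with $m$ at $m=H$. By comparison, general results for estimating equations require $m^2$ samples for plug-in estimation and $m^{3/2}$ with the jackknife (Lin et al., 2024).

## 2. Background

### 2.1. MDPs and Policy Evaluation

Let $\mathcal S$ and $\mathcal A$ be finite, and let $\pi(a|s)$ be a known policy. At each pair in $\mathcal Z=\{(s,a):\pi(a|s)>0\}$, the environment draws an outcome $(r,s')$ from an unknown law $p(\cdot|s,a)$ with finite support. This includes deterministic rewards $r(s,a,s')$. We observe $N$ consecutive transitions from an arbitrary initial distribution.

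Put $x=\phi(s)-\gamma\phi(s')$, where $\phi:\mathcal S\to\mathbb R^m$. For discounted rewards, $\gamma<1$ and $y=r$. For average rewards, $\gamma=1$ and $y=r-\bar r$, with $\bar r$ given as in Ueno et al. (2008).

**Assumption 1.** *The state transition matrix $P$ is irreducible, and also aperiodic if $\gamma=1$.*

**Assumption 2.** *Some $\theta^*$ satisfies $\mathbb E[y-x^\top\theta^*|s]=0$ for all $s$. The matrix $G$ with rows $g(s)^\top=\mathbb E[x|s]^\top$ has rank $m$.*

Thus the value function is $V=\phi^\top\theta^*$, up to an additive constant if $\gamma=1$. We write $d$ for the stationary distribution, $D=\operatorname{diag}(d)$ and $\mu(s,a)=d(s)\pi(a|s)$.

Let $\Delta_t$ be the largest total variation distance between two rows of $P^t$. Define

$$H=1+\sum_{t\ge1}\gamma^t\sqrt{\Delta_t},\qquad T=\max_{z,z'\in\mathcal Z}\mathbb E_z\big[\min\{t\ge1:(s_t,a_t)=z'\}\big].$$

Then $H\le1/(1-\gamma)$. By submultiplicativity, $H\le2t$ for any $t\ge1$ with $\Delta_t\le1/4$. Mean return times equal $1/\mu(z)$, so $T\ge\max_z1/\mu(z)\ge|\mathcal Z|$.

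Throughout, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute.

### 2.2. Semiparametric Model and Estimating Functions

The model consists of all environments satisfying Assumptions 1 and 2. An *estimating function* $F_N(\theta)\in\mathbb R^m$ may depend on the entire trajectory. It must be continuously differentiable in $\theta$, and have mean zero at the true parameter in every environment of the model started from stationarity. When $J_N=\mathbb E[\partial_\theta F_N(\theta^*)]$ is nonsingular, its variance is measured by

$$\mathrm{AV}[F_N]=J_N^{-1}\,\mathbb E[F_N(\theta^*)F_N(\theta^*)^\top]\,J_N^{-\top}.$$

Let $\epsilon=y-x^\top\theta^*$. Theorem 1 of Ueno et al. (2008) states that, among functions $\sum_tz_t(y_t-x_t^\top\theta)$ with $z_t$ depending on current and past states, $z_t=g(s_t)/\mathbb E[\epsilon^2|s_t]$ is optimal. Its variance is $\Sigma_{\rm IV}/N$, where

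$$\Sigma_{\rm IV}=\Big(\sum_s\frac{d(s)g(s)g(s)^\top}{\mathbb E[\epsilon^2|s]}\Big)^{-1}. \tag{2}$$

## 3. Main Results

We first identify the variance to be attained. Split the residual into the advantage $A(s,a)=\mathbb E[\epsilon|s,a]$ and the environment noise $\xi=\epsilon-A(s,a)$. Put $\sigma^2(s)=\mathbb E[\xi^2|s]$ and $B=\max|\xi|$. For $\rho\ge0$ such that $v(s)=\sigma^2(s)+\rho$ is always positive, define

$$\Sigma_\rho=\Big(\sum_s\frac{d(s)g(s)g(s)^\top}{v(s)}\Big)^{-1},\qquad \kappa=\frac{B^2+\rho}{\min_sv(s)}. \tag{3}$$

Let $\Sigma=\lim_{\rho\downarrow0}\Sigma_\rho$. The limit exists by monotonicity, even if some variances vanish.

**Proposition 1.** *Every sequence of estimating functions satisfies $\liminf_NN\,c^\top\mathrm{AV}[F_N]c\ge c^\top\Sigma c$ for all $c$. If $\sigma>0$ everywhere, the variance $\Sigma/N$ is attained by*

$$F_N^*(\theta)=\sum_{t<N}\frac{g(s_t)}{\sigma^2(s_t)}\big\{y_t-x_t^\top\theta-A(s_t,a_t)\big\},$$

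*with $g$, $\sigma$ and $A$ fixed at their true values.*

**Proof** Since $\sum_a\pi(a|s)A(s,a)=0$, the function $F_N^*$ has mean zero throughout the model. At the truth its terms are martingale differences, and its second moment and $-J_N$ both equal $N\Sigma^{-1}$.

For the lower bound, put $\vartheta=\Sigma c$. Let $\rho\downarrow0$ in the identity $\sum_sd(s)(g(s)^\top\Sigma_\rho c)^2/v(s)=c^\top\Sigma_\rho c$. This shows that $g(s)^\top\vartheta=0$ wherever $\sigma(s)=0$, and that

$$I:=\sum_{s:\sigma(s)>0}d(s)\frac{(g(s)^\top\vartheta)^2}{\sigma^2(s)}\le c^\top\Sigma c.$$

For small $|u|$, tilt the environment to $p_u=p\,(1+\lambda_u(s)\xi)$. Here $\lambda_u(s)=0$ if $\sigma(s)=0$, and otherwise

$$\lambda_u(s)=\frac{u\,g(s)^\top\vartheta}{\sigma^2(s)-u\,\mathbb E[\xi x^\top\vartheta|s]}.$$

Substitution shows that $p_u$ belongs to the model, with parameter $\theta^*+u\vartheta$. Its score $S$ at $u=0$ has $\mathbb ES^2=NI+I_0$, where the contribution $I_0$ of the initial state does not depend on $N$.

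Differentiating the mean-zero condition gives $J_N\vartheta=-\mathbb E[F_NS]$. By Cauchy–Schwarz,

$$(c^\top\Sigma c)^2\le c^\top\mathrm{AV}[F_N]c\,(NI+I_0),$$

and the claim follows. (Q.E.D.)

Since $\mathbb E[\epsilon^2|s]=\sigma^2(s)+\mathbb E[A^2|s]$, we have $\Sigma\preceq\Sigma_{\rm IV}$. For example, take one state, $\phi=1$, $\gamma<1$, equally likely actions $a=\pm1$, and reward $a$. Then $\Sigma_{\rm IV}=(1-\gamma)^{-2}$, whereas $y-x\theta-a$ has variance zero. Hence, for a known policy, admissible estimating functions need not have instrumental variable form. This contradicts Proposition 1 of Ueno et al. (2008) and its conjectured extension.

The ingredients of our Proposition 1 are known. Advantage control variates are studied by Pan and Schölkopf (2026). In the nondegenerate discounted case, $\Sigma$ is the bound of van der Laan et al. (2025), specialized to Q-functions whose policy average is linear in $\phi$. Our contribution concerns when $\Sigma$ can be attained.

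The difficulty is the input noise $\zeta=x-\mathbb E[x|s,a]$, whose covariance we denote by $\Omega_s=\mathbb E[\zeta\zeta^\top|s]$. Stationarity controls this noise whatever the features are. Put $\Gamma=H\min(m,H)/d_{\min}$, so that $N_0=T+\kappa\Gamma$.

**Lemma 1.** *Transform the features linearly so that $G^\top DG=I_m$. Then*

$$|\zeta|\le\frac{2H}{\sqrt{d_{\min}}},\qquad \sum_s\Omega_s\preceq\frac{4H}{d_{\min}}I_m,\qquad \max_s\operatorname{tr}\Omega_s\le4\Gamma.$$

**Proof** For a unit vector $\vartheta$, let $f=\phi^\top\vartheta$ and $u=f-\gamma Pf$. Then $\|u\|_d=1$ in $L^2(d)$, so $|u|\le d_{\min}^{-1/2}$. With bars denoting centering under $d$, we have $\bar f=\sum_{t\ge0}\gamma^tP^t\bar u$. The oscillation of $P^tu$ is at most $2\Delta_td_{\min}^{-1/2}$. Summing bounds the oscillation of $f$ and gives the first claim.

By Cauchy–Schwarz,

$$|P^t\bar u(s)|^2=\Big|\sum_{s'}\big(P^t(s,s')-d(s')\big)u(s')\Big|^2\le2\Delta_t\{P^t(u^2)(s)+1\}.$$

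Hence $\|P^t\bar u\|_d\le2\sqrt{\Delta_t}$ and $\|\bar f\|_d\le2H$. Stationarity now gives

$$\sum_sd(s)\vartheta^\top\Omega_s\vartheta\le\gamma^2\|\bar f\|_d^2-\|\gamma P\bar f\|_d^2\le\|\bar f\|_d^2-\|\bar f-\bar u\|_d^2\le4H.$$

This proves the second claim. The third follows from the first two. (Q.E.D.)

We now describe the estimator. The first $\lceil\eta N\rceil$ transitions supply empirical frequencies $\hat\mu$ and $\hat d$. From the rest of the trajectory, $\mathrm{batch}(M)$ takes the next $n(s,a)=\lceil M\hat\mu(s,a)\rceil$ unused outcomes of each pair. It gives outcome $i$ the weight $w_i=\pi(a_i|s_i)/n(s_i,a_i)$ and returns $\hat G$ and $\hat y$ with rows

$$\hat g(s)^\top=\sum_{i:s_i=s}w_ix_i^\top,\qquad \hat y(s)=\sum_{i:s_i=s}w_iy_i.$$

These weights cancel the advantage exactly. With $\hat G_0$ taken from the first batch, write $L(W)=(\hat G_0^\top W\hat G_0)^{-1}\hat G_0^\top W$.

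---

**Algorithm 1** Stratified gLSTD, with inputs $\eta$ and $\rho$.

// Initial estimate

1. $(\hat G_0,\hat y_0)\leftarrow\mathrm{batch}(\eta N)$; $\;L_0\leftarrow L(\operatorname{diag}\hat d)$; $\;\theta^{(1)},\theta^{(2)}\leftarrow L_0\hat y_0$.

// Two separate refinements

2. For each $j\in\{1,2\}$, repeat $K=\lceil\log_2N\rceil$ times:
 $(\hat G,\hat y)\leftarrow\mathrm{batch}(\eta N/K)$; $\;\theta^{(j)}\leftarrow\theta^{(j)}+L_0(\hat y-\hat G\theta^{(j)})$.

// Conditional variances

3. Call $\mathrm{batch}(\eta N)$ twice, match the outcomes of each pair in order, and set
 $\hat v(s)\leftarrow\rho+\frac12\sum_{i:s_i=s}w_i\{y_i-y_i'-(x_i-x_i')^\top\theta^{(1)}\}^2$.

// Optimally weighted correction

4. $(\hat G,\hat y)\leftarrow\mathrm{batch}((1-10\eta)N)$.
 Return $\hat\theta=\theta^{(2)}+L(\operatorname{diag}(\hat d/\hat v))(\hat y-\hat G\theta^{(2)})$.

If the data run out or an operation is undefined, return $0$.

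---

The algorithm combines familiar devices: one-step correction (Bickel et al., 1993), split-sample instruments (Angrist & Krueger, 1995), separate samples for separate nuisance estimates (Newey & Robins, 2018), and updates on fresh batches (Kearns & Singh, 1999). It uses $O(Nm+|\mathcal S|m^2)$ arithmetic operations and needs no knowledge of $H$, $T$ or $\kappa$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/20$, $0<\delta<1$ and $\ell=2+\log(N/\delta)$. Suppose that*

$$N\ge C_0\,\eta^{-3}\ell^2\Big(T+\frac{\kappa H\min(m,H)}{d_{\min}}\Big). \tag{4}$$

*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\mathbf 1_{\mathcal E}\big]\preceq(1+C\eta)\frac{\Sigma_\rho}{N}. \tag{5}$$

*If $\rho=0$, then for every $c\ne0$ the law of $c^\top(\hat\theta-\theta^*)/\sqrt{c^\top\Sigma c/N}$ is within Kolmogorov distance $C(\eta^{1/3}+\delta)$ of the standard normal law.*

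Appendix A contains the proof. Two special cases deserve mention.

- If the policy is unknown, delete the actions from the record. The result is a one-action environment with $\Sigma=\Sigma_{\rm IV}$, so Theorem 1 gives a feasible, finite-sample form of the theorem of Ueno et al.
- If some $\sigma(s)$ vanish, take $\eta=\rho=N^{-1/5}$ and $\delta=1/N$. In any fixed environment, eq. (4) eventually holds, and $N$ times the bound in eq. (5) tends to $\Sigma$.

Below the threshold, every estimator can miss the optimal standard error by an arbitrarily large factor.

**Theorem 2.** *For every $\Lambda\ge1$ there are constants $c_\Lambda,k_\Lambda>0$ with the following property. Take integers $m_0\ge1$, $h\ge k_\Lambda$, $q\ge k_\Lambda h$ and $t_0\ge4$, and a number $\kappa_0\ge1$. Then there exist*

$$N\ge c_\Lambda\{t_0+\kappa_0h\min(m_0,h)q\}$$

*and a finite family of one-action environments in the model, sharing their states, features, initial distribution and discount $\gamma=1-1/h$, such that:*

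1. *Every member has $m\le m_0$, $H\le h$, $\kappa\le C\kappa_0$ at $\rho=0$, $1/d_{\min}\le Cq$, and $T\le\max\{t_0,C\min(m_0,h)q\}$.*
2. *For a fixed state $s^\circ$, every estimator $\hat V$ satisfies, in some member,*

$$\Pr\Big(|\hat V-V(s^\circ)|\ge\Lambda\sqrt{\phi(s^\circ)^\top\Sigma\,\phi(s^\circ)/N}\Big)\ge\frac14. \tag{6}$$

Appendix B contains the proof. These families have $N_0\lesssim N/c_\Lambda$. On the other hand, under eq. (4) with $\eta=1/20$ and $\delta=1/10$, the probability in eq. (6) is at most $1/10+C/\Lambda^2$. Hence eq. (1) is the worst-case threshold, up to the factor $\ell^2$. As the families have one action, this holds for $\Sigma_{\rm IV}$ as well as for $\Sigma$.

## 4. Examples

We illustrate the results by exact calculation. Let two states alternate, with $\phi\equiv1$, $\gamma<1$ and equally likely actions $a=\pm1$. The reward is $3a+b$ in the first state and $\sqrt{40}\,b$ in the second, where $b$ is an independent fair sign.

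| Estimator | Asymptotic variance, times $N(1-\gamma)^2$ |
|---|---|
| LSTD | $25$ |
| Optimal instrumental variable | $16$ |
| Algorithm 1, as $\eta\to0$ | $80/41$ |

For the sample size, suppose that $d_{\min}$ is of order $1/|\mathcal S|$, $\kappa$ is bounded, and $T\lesssim H|\mathcal S|$. Up to logarithms, efficiency is then reached after $H$ visits per state when $m$ is bounded. For any feature set, including the tabular one, $H^2$ visits per state suffice.

## 5. Conclusion

We have determined, up to logarithms, the trajectory length at which the optimal variance of linear policy evaluation becomes attainable. The estimator attains this variance with a leading constant close to one, and it improves on the optimal instrumental variable when the policy is known.

The lower bound is a worst-case statement for discounted problems in the parameter range of Theorem 2. We do not claim that the factor $\eta^{-3}\ell^2$ is optimal. Sharpening it and treating continuous state spaces remain open.

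## A. Proof of Theorem 1: Attaining the Optimal Variance

We use two forms of Bernstein's inequality for independent summands.

- If $\sum_i\mathbb E|X_i|^k\le k!\,QR^{k-2}/2$ for all $k\ge2$, then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2Qt}+Rt$ with probability at least $1-2\exp(-t)$ (Boucheron et al., 2013, Theorem 2.10). By integration, the $L^p$ norm of this sum is $\lesssim\sqrt{pQ}+pR$. The hypothesis holds if $|X_i|\le R$ and $\sum_i\mathbb EX_i^2\le Q$.
- Let $X_i$ be centered $n_1\times n_2$ matrices with $\|X_i\|\le R$. If $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have norm at most $Q$, then $\|\sum_iX_i\|\lesssim\sqrt{Qt}+Rt$ with probability at least $1-(n_1+n_2)\exp(-t)$ (Tropp, 2012, Theorem 1.6).

The algorithm and the claims are equivariant under invertible linear changes of features, so we assume $G^\top DG=I_m$. We take $C_0$ sufficiently large and repeatedly use

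$$m\le|\mathcal S|\le|\mathcal Z|\le N,\qquad \kappa\ge1,\qquad \Gamma\ge\frac{H}{d_{\min}},\qquad \frac{\kappa\Gamma\ell^2}{\eta N}\le\frac{\eta^2}{C_0}. \tag{7}$$

**Step 1: Visit counts.** Let $\tau$ be the first time $t\ge1$ at a given pair $z$. Since $\tau^k\le k\sum_{t<\tau}(\tau-t)^{k-1}$, the Markov property and induction give Kac's bound $\mathbb E\tau^k\le k!\,T^{k-1}\mathbb E\tau$ from any start.

The time $\tau_j$ of the $j$th visit to $z$ is the sum of a first passage time and $j-1$ independent return times of mean $1/\mu(z)$. For $j_\pm=\lceil(1\pm\eta)n\mu(z)\rceil$ we therefore have $|\mathbb E\tau_{j_\pm}-(1\pm\eta)n|\le2T$.

If the number of visits in $n$ steps lies outside $(1\pm\eta)n\mu(z)$, then $\tau_{j_+}<n$ or $\tau_{j_-}\ge n$. For $\eta n\ge4T$, Bernstein's inequality with $R=T$ and $Q\lesssim nT$ bounds this probability by $4\exp(-\eta^2n/(CT))$.

Apply this to both parts of the trajectory and to all pairs. With probability at least $1-\delta/2$, the following hold for every $z$:

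(i) $|\hat\mu(z)-\mu(z)|\le\eta\mu(z)$;

(ii) the second part visits $z$ at least $(1-3\eta)N\mu(z)$ times.

There are $2K+4$ batches, of total nominal length $(1-5\eta)N$. Under (i), they request at most

$$(1-4\eta)N\mu(z)+2K+4\le(1-3\eta)N\mu(z)$$

outcomes of $z$. So under (i) and (ii) the data do not run out.

Following Billingsley (1961), generate the second part of the trajectory by reading outcomes from infinite i.i.d. lists, one for each pair. The lists are independent of each other and of the first part. We analyze the algorithm run directly on the lists, which agrees with the actual run under (i) and (ii).

From now on, condition on a first part satisfying (i). We do not condition on (ii), so all outcomes in all batches are independent.

**Step 2: One batch.** For $\mathrm{batch}(M)$, put $\nu=(1-\eta)M$ and $\omega_i=\sqrt{d(s_i)}\,w_i$. Then $w_i\le1/(\nu d(s_i))$. Consequently, for any nonnegative function $\psi$ of a transition,

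$$\omega_i\le\frac1{\nu\sqrt{d_{\min}}},\qquad\sum_{i:s_i=s}\omega_i^2\,\mathbb E\psi_i\le\frac{\mathbb E[\psi|s]}{\nu}. \tag{8}$$

Every batch has $\nu\gtrsim\eta N/\ell$, and hence $\ell\Gamma/\nu\lesssim1/C_0$. Let $\mathbf 1_s$ be the coordinate vector of state $s$. Since the advantage cancels,

$$\chi:=D^{1/2}(\hat y-\hat G\theta^*)=\sum_i\omega_i\xi_i\mathbf 1_{s_i},\qquad \Xi:=D^{1/2}(\hat G-G)=\sum_i\omega_i\mathbf 1_{s_i}\zeta_i^\top.$$

By Lemma 1 and eq. (8), the matrix inequality applies to $\Xi$ with $R=2\Gamma/\nu$ and $Q=4\Gamma/\nu$. With probability at least $1-\delta/4$, the first batch thus satisfies

$$\|\Xi_0\|^2\lesssim\frac{\Gamma\ell}{\eta N},\qquad\text{and so}\qquad\sqrt\kappa\,\|\Xi_0\|\le\eta. \tag{9}$$

We also condition on such a first batch.

For a random vector $e$, define $[e]_p=\sup_{|c|=1}\|c^\top e\|_p$. This norm measures one direction at a time, which avoids a factor of $m$. Diagonalizing $\Omega_s$ and using Minkowski's inequality gives the first bound below for $p\ge2$. The second holds because $\zeta$ takes at most $N^2$ values and $N^{2/\ell}\le\exp(2)$.

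$$\|e^\top\Omega_se\|_{p/2}\le4\Gamma[e]_p^2,\qquad\Big\|\max_\zeta|\zeta^\top e|\Big\|_\ell\lesssim\frac{H[e]_\ell}{\sqrt{d_{\min}}}. \tag{10}$$

Let $b\in\mathbb R^{\mathcal S}$ be fixed and let $e$ be independent of a fresh batch. We claim that, for $p\in\{2,\ell\}$,

$$\|b^\top\chi\|_p\lesssim|b|B\sqrt{p/\nu},\qquad\|b^\top\Xi e\|_p\lesssim|b|\sqrt{p\Gamma/\nu}\,[e]_p. \tag{11}$$

The first bound is Bernstein's inequality with $Q=|b|^2B^2/\nu$ and $R=|b|B/(\nu\sqrt{d_{\min}})$, together with $\ell\Gamma\le\nu$.

For the second, condition on $e$. The variance is at most $Q=\sum_sb_s^2\,e^\top\Omega_se/\nu$, so eq. (10) settles the case $p=2$. The summands are bounded by $R=|b|\max_\zeta|\zeta^\top e|/(\nu\sqrt{d_{\min}})$. By eq. (10),

$$\|\sqrt{\ell Q}+\ell R\|_\ell\lesssim|b|\big(\sqrt{\ell\Gamma/\nu}+\ell\Gamma/\nu\big)[e]_\ell,$$

which settles the case $p=\ell$.

**Step 3: Refinement.** Consider an update with $L=L(W)$, and let $e$ and $e^+$ be the errors before and after it. Since $L\hat G_0=I_m$,

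$$c^\top e^+=b^\top\chi+b^\top\Xi_0e-b^\top\Xi e,\qquad b=D^{-1/2}L^\top c. \tag{12}$$

For $W=\operatorname{diag}\hat d$, property (i) and eq. (9) give

$$|b|^2\le(1+\eta)\,c^\top(\hat G_0^\top W\hat G_0)^{-1}c\le\frac{1+\eta}{(1-\eta)^3}|c|^2\le4|c|^2.$$

By eqs. (9), (11) and (12), every refinement therefore satisfies

$$[e^+]_p\le CB\sqrt{p\ell/(\eta N)}+\tfrac12[e]_p.$$

The initial error $L_0D^{-1/2}\chi_0$ has length at most $2B$, because $|\chi_0|\le B$. After $K$ updates, $e^{(j)}=\theta^{(j)}-\theta^*$ obeys

$$[e^{(j)}]_p^2\lesssim\frac{B^2p\,\ell}{\eta N},\qquad p\in\{2,\ell\}. \tag{13}$$

**Step 4: Weights.** For the two variance batches, put $e=e^{(1)}$ and

$$X_s=\tfrac12\sum_{i:s_i=s}w_i(\xi_i-\xi_i')^2,\qquad Y_s=\tfrac12\sum_{i:s_i=s}w_i\{(\zeta_i-\zeta_i')^\top e\}^2.$$

The triangle inequality gives $|\sqrt{\hat v(s)}-\sqrt{\rho+X_s}|\le\sqrt{Y_s}$.

The variable $X_s$ has mean $\sigma^2(s)$, and its summands lie in $[0,R]$ with $R=2B^2/(\nu d_{\min})$. By eq. (7), $\ell R\lesssim v(s)\eta^2/C_0$. Bernstein's inequality with $Q=R\sigma^2(s)$ gives

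$$|X_s-\sigma^2(s)|\lesssim\eta v(s)/\sqrt{C_0},$$

except with probability $2\exp(-4\ell)$.

Given $e$, the same inequality shows, with the same exceptional probability, that

$$Y_s\lesssim e^\top\Omega_se+\frac{\ell\max_\zeta(\zeta^\top e)^2}{\nu d_{\min}}.$$

By eqs. (10), (13) and (7), the $L^{\ell/2}$ norm of the right side is

$$\lesssim\Gamma(1+\ell\Gamma/\nu)[e]_\ell^2\lesssim v(s)\eta^2/C_0.$$

By Markov's inequality, the right side exceeds $\exp(8)$ times its norm with probability at most $\exp(-4\ell)$. A union bound over states now shows that, with probability at least $1-\delta/4$,

$$|\hat v(s)-v(s)|\le\eta v(s)\quad\text{for all }s. \tag{14}$$

**Step 5: Final correction.** Condition further on the batches used for $\theta^{(1)}$ and $\hat v$, assuming eq. (14). This leaves the laws of $e=e^{(2)}$ and of the final batch unchanged, and they remain independent.

Let $W^*=\operatorname{diag}(d/v)$. We have $|\vartheta|^2\le(\max v)\,|W^{*1/2}G\vartheta|^2$ and $\max v/\min v\le\kappa$. Thus eq. (9) gives

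$$|W^{*1/2}(\hat G_0-G)\vartheta|\le\eta\,|W^{*1/2}G\vartheta|\quad\text{for all }\vartheta.$$

The entries of $W=\operatorname{diag}(\hat d/\hat v)$ are within factors $1+O(\eta)$ of those of $W^*$. Hence the vector $b$ in eq. (12) satisfies

$$\sum_sb_s^2v(s)=(1+O(\eta))\,c^\top(\hat G_0^\top W\hat G_0)^{-1}c=(1+O(\eta))\,c^\top\Sigma_\rho c. \tag{15}$$

Put $s_c^2=c^\top\Sigma_\rho c/N$, so that $|b|^2\lesssim Ns_c^2/\min v$. Write the right side of eq. (12) as $U+U_1-U_2$. The final batch has $\nu\ge(1-11\eta)N$. Eqs. (7)–(9), (11), (13) and (15) yield

$$\mathbb EU^2\le(1+C\eta)s_c^2,$$

$$\mathbb EU_1^2\lesssim\frac{\kappa\Gamma\ell^2}{\eta^2N}s_c^2\lesssim\eta s_c^2,\qquad \mathbb EU_2^2\lesssim\frac{\kappa\Gamma\ell}{\eta N}s_c^2\lesssim\eta^2s_c^2.$$

Given $e$, the variable $U-U_2$ has mean zero, so it is orthogonal to $U_1$. Therefore $\mathbb E(U+U_1-U_2)^2\le(1+C\eta)s_c^2$.

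Let $\mathcal E$ be the intersection of (i), (ii), eq. (9) and eq. (14). It does not depend on $c$ and has probability at least $1-\delta$. Imposing (ii) can only reduce the expectation of a nonnegative variable, so eq. (5) follows.

Finally, let $\rho=0$. The final batch has $n(s,a)\le N\mu(s,a)$, so $\mathbb EU^2\ge\sum_sb_s^2\sigma^2(s)/N$. Hence $\mathbb EU^2=(1+O(\eta))s_c^2$. Each independent summand of $U$ is bounded by $Cs_c\sqrt{\kappa/(Nd_{\min})}\le C\eta s_c$. By the Berry–Esseen theorem, $U/s_c$ is within Kolmogorov distance $C\eta$ of the standard normal law. Chebyshev's inequality gives $\Pr(|U_1-U_2|>\eta^{1/3}s_c)\lesssim\eta^{1/3}$. Adding the probabilities of the exceptional events proves the last claim. (Q.E.D.)

## B. Proof of Theorem 2: Necessity of the Threshold

We compare mixtures of product measures, as Robins et al. (2009) do for bilinear functionals.

**Lemma 2.** *Let $(u_j,v_j)$, $j\le k$, be independent pairs of signs, each with law $(1+\varrho uv)/4$. Given these, observe independent signs: $n_j$ with mean $\alpha u_j$ and $n_j'$ with mean $\alpha'v_j$. The marginal law $P_\varrho$ of the observations satisfies*

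$$\mathrm{KL}(P_\varrho\|P_0)\le4\varrho^2\alpha^2\alpha'^2\sum_jn_jn_j'.$$

**Proof** Let $\hat u_j$ and $\hat v_j$ be the posterior means under $\varrho=0$. They are independent and centered under $P_0$, and $dP_\varrho/dP_0=\prod_j(1+\varrho\hat u_j\hat v_j)$. Thus

$$\mathrm{KL}(P_\varrho\|P_0)\le\log\mathbb E_0(dP_\varrho/dP_0)^2\le\varrho^2\sum_j\mathbb E_0\hat u_j^2\,\mathbb E_0\hat v_j^2.$$

If $p_\pm$ are the laws of the $n_j$ signs given $u_j=\pm1$, then

$$\mathbb E_0\hat u_j^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2\{1-(1-\alpha^2)^{n_j/2}\}\le2n_j\alpha^2.$$

The same argument applies to $\hat v_j$. (Q.E.D.)

Fix a sufficiently small $\varepsilon>0$, depending only on $\Lambda$. Put $k_\Lambda=\lceil\varepsilon^{-2}\rceil$, $\beta=\sqrt{\kappa_0}$ and $\lambda=1-\gamma^2\in[1/h,2/h]$. All families below have $H\le h$, because $\gamma=1-1/h$.

The first two families move in cycles. From a *hub*, the chain enters a *trap* carrying a sign $\varsigma$. It stays there with probability $\gamma$ per step, hence for $h$ steps on average. It then follows a deterministic *corridor* back to a hub.

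The chain starts at a hub. Trap rewards are $\pm\beta$, and corridor rewards are fair signs. Given the current state, the reward and the next state are independent. The *skeleton* consists of the labels $j$ introduced below, the holding times and the corridor rewards. Its law is the same throughout each family.

**Family I: Many features.** Suppose $m_0>k_\Lambda$. Set

$$k=\min(m_0-1,h),\qquad \alpha=(\kappa_0h)^{-1/2},\qquad n=\lceil\varepsilon\kappa_0hk\rceil,\qquad N=qn.$$

Then $k\ge k_\Lambda$ and $k\le n\le2\varepsilon\kappa_0hk$.

There is one hub $s^\circ$, with reward zero, and the corridor has $q$ states. Members are indexed by $u,v\in\{\pm1\}^k$. The hub leads to trap $(j,\varsigma)$ with probability $(1+\varsigma\alpha u_j)/(2k)$. That trap has mean reward $\lambda\varsigma v_j$.

For $1\le j\le k$, let $\phi_j$ equal $\varsigma$ at $(j,\varsigma)$ and zero elsewhere. Let $\phi_0(s)=\mathbb E_s\gamma^\tau$, where $\tau\ge0$ is the first time at the hub. This feature does not depend on $(u,v)$. It is constant on the traps, where $w:=\gamma\phi_0\le\gamma^q\le1/2$. Writing $\mathbf e_0,\dots,\mathbf e_k$ for the coordinate vectors, we find

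$$g(s^\circ)=(1-w)\mathbf e_0-\frac{\gamma\alpha}k\sum_ju_j\mathbf e_j,\qquad g(j,\varsigma)=\lambda\varsigma\mathbf e_j,$$

and $g=0$ on the corridor. Assumption 2 therefore holds with $\theta_j^*=v_j$ and

$$V(s^\circ)=\theta_0^*=\alpha_1M,\qquad \alpha_1=\frac{\gamma\alpha}{1-w}\in[\alpha/2,\,2\alpha],\qquad M=\frac1k\sum_ju_jv_j.$$

We next check the parameters.

- At the hub, $\xi=\gamma(\varsigma v_j-\alpha M)$, so $1/4\le\sigma^2(s^\circ)\le1$. Elsewhere $\sigma^2\ge3/4$, and always $|\xi|\le4\beta$. Hence $\kappa\le64\kappa_0$.
- We have $d(s^\circ)=1/(1+h+q)$ and $d(j,\varsigma)\ge d(s^\circ)h/(4k)$. Hence $d_{\min}\ge1/(12q)$.
- Each cycle visits any given state with probability at least $1/(4k)$. Hence $T\lesssim kq$.

The two traps with label $j$ have total mass $d(s^\circ)h/k$. Express $\mathbf e_0$ through $g(s^\circ)$ and the vectors $\lambda\mathbf e_j$, and apply Cauchy–Schwarz. This gives

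$$\frac{\mathbf e_0^\top\Sigma\,\mathbf e_0}N\le\frac4{Nd(s^\circ)}\Big(1+\frac{16\alpha^2\kappa_0}{\lambda^2h}\Big)\le\frac{204}n. \tag{16}$$

Reveal $n$ complete cycles to the estimator. They contain the first $N$ transitions. Put the prior of Lemma 2 on $(u,v)$.

Given the skeleton, the data are equivalent to the entry signs $\varsigma$ and the signs $\varsigma r/\beta$ observed in the traps. Lemma 2 applies with $\alpha'=\lambda/\beta$. Here $n_j$ is binomial with parameters $(n,1/k)$ and $\mathbb E[n_j'|n_j]=hn_j$, so $\mathbb En_jn_j'\le2h(n/k)^2$. Averaging over the skeleton,

$$\mathrm{KL}(P_\varrho\|P_0)\le\frac{32\varrho^2n^2}{\kappa_0^2h^2k}\le128\varrho^2\varepsilon^2k.$$

Choose $\varrho=1/(64\varepsilon\sqrt k)\le1$. By Pinsker's inequality, $P_\varrho$ and $P_0$ are within total variation distance $1/8$.

Under the two priors, $M$ has mean $\varrho$ or $0$ and variance at most $1/k$. It is within $\varrho/4$ of its mean except with probability $16/(k\varrho^2)\le1/8$.

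Suppose an estimator had error below $\alpha_1\varrho/4$ with probability above $3/4$ in every member. Then the event $\{\hat V>\alpha_1\varrho/2\}$ would have probability above $5/8$ under $P_\varrho$ and below $3/8$ under $P_0$, a contradiction.

Hence in some member the error is at least $\alpha_1\varrho/4\gtrsim(\varepsilon n)^{-1/2}$ with probability at least $1/4$. Since $\phi(s^\circ)=\mathbf e_0$, comparison with eq. (16) proves eq. (6) for small $\varepsilon$. Moreover, $N\ge\varepsilon\kappa_0h\min(m_0,h)q/2$.

**Family II: One feature.** Suppose $m_0\le k_\Lambda$. Set

$$k=\lceil q/h\rceil,\quad n=k\lceil\varepsilon^2\kappa_0h\rceil,\quad N=hn,\quad \alpha^2=\varepsilon k/n,\quad t^2=\varepsilon^{-3/2}/k.$$

Then $k\le n\le2\varepsilon^2\kappa_0hk$, $\alpha^2\le\varepsilon$ and $t\le1$.

There are $k$ hubs, two traps $\varsigma=\pm1$, and a corridor of $h$ states. Each cycle begins at a uniformly chosen hub $j$. The feature equals $\varsigma$ on the traps and zero elsewhere, and $s^\circ$ is the positive trap.

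Members are indexed by $u\in\{\pm1\}^k$ and $\theta^*=\pm t$. From hub $j$, the entry sign has mean $\alpha u_j$, and the reward is a sign with mean $-\gamma\alpha u_j\theta^*$. The traps have mean reward $\lambda\varsigma\theta^*$. Assumption 2 holds, with $g=-\gamma\alpha u_j$ at hub $j$, $g=\lambda\varsigma$ at the traps, and $g=0$ on the corridor.

Here $\sigma^2\ge3/4$ and $|\xi|\le4\beta$, so $\kappa\lesssim\kappa_0$. Both $1/d_{\min}$ and $T$ are $\lesssim kh\lesssim q$. The hubs have total mass $1/(2h+1)$ and variance at most $2$. Therefore

$$\frac\Sigma N\lesssim\frac1{\alpha^2n}=\sqrt\varepsilon\,t^2. \tag{17}$$

Draw $u$ uniformly and again reveal $n$ cycles. Given the skeleton, the hub data follow Lemma 2 with $\varrho=-\operatorname{sign}\theta^*$, $\alpha'=\gamma\alpha t$ and $n_j'=n_j$. The signs $\varsigma r/\beta$ in the traps are independent of those data. Their expected number is $nh$, and each has divergence at most $(\lambda t/\beta)^2$ from a fair sign.

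For either value of $\theta^*$, the divergence from the law in which all signs are fair is thus at most

$$\frac{8\alpha^4t^2n^2}k+\frac{nh\lambda^2t^2}{\kappa_0}\le16\sqrt\varepsilon.$$

For small $\varepsilon$, the two mixtures are within total variation distance $1/2$. In some member, the estimate then fails to have the correct sign with probability at least $1/4$, in which case its error is at least $t$. With eq. (17), this proves eq. (6). Moreover,

$$N\ge\varepsilon^2\kappa_0hq\ge(\varepsilon^2/k_\Lambda)\,\kappa_0h\min(m_0,h)q.$$

**Family III: Slow travel.** Take two states that switch with probability $1/t_0$, and start in the first. Let $\phi$ be the indicator of the second state $s^\circ$. Let the reward be $x\theta^*$ plus an independent fair sign. Then $\kappa=1$, $d_{\min}=1/2$, $T=t_0$, and $\Sigma$ does not depend on $\theta^*$.

For $N=\lfloor t_0/2\rfloor$, the chain never switches with probability at least $1/2$. On that event the law of the data does not depend on $\theta^*$. Taking $\theta^*=\pm\Lambda\sqrt{\Sigma/N}$ proves eq. (6).

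To finish, choose Family III or the applicable one of Families I and II, whichever has the larger $N$. (Q.E.D.)

Random rewards are not essential here. In each family, the reward is determined by the transition and a coin whose probabilities lie in $[1/4,3/4]$. Appending this coin to the next state makes the reward a deterministic function of the transition. This preserves $\Sigma$, $\kappa$ and the bound $H\le h$, and changes $T$ and $d_{\min}$ only by constant factors.
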